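# Root-n Estimation of Non-Random Parameters in Analytic Structural Models with Bounded Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies nonlinear structural models in which some parameters are common to all individuals, while the others are random coefficients with an unrestricted distribution on a compact set. We show that the common parameters can be estimated at the rate $n^{-1/2}$ from one cross section, although recovering that distribution is ill-posed. The structural function must be real analytic, and the instruments must have a smooth density and be independent of the heterogeneity. A finite-dimensional identification and rank condition must hold at the edge of the support of the error-free outcome. It requires at least as many instruments as random coefficients, but their range may be arbitrarily small. An additive error with known distribution is allowed if its characteristic function decays no faster than $\exp(-C|t|^\omega)$ for some $\omega<1$. The proof constructs exact moment conditions from a convergent series of integrations by parts. Examples show that the parametric rate can be unattainable if $\omega=1$, if the error is Gaussian, if the coefficients are unbounded, or if the model is only infinitely differentiable.

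**Keywords:** Random coefficients, semiparametric mixtures, functional differencing, constrained inverse problems.

## 1 Introduction

Applied structural work seldom lets every parameter vary across individuals. A typical specification combines a few random coefficients $\theta$ with a vector $\eta$ that is the same for everybody, and $\eta$ is often the object of the study. Recovering an unrestricted distribution of $\theta$ is hard. With regressors of limited range, the minimax rate over Sobolev classes is logarithmic even in the linear model (Gaillac and Gautier, 2022).

Hoderlein, Nesheim and Simoni (2017), henceforth HNS, formulate this inverse problem for nonlinear structural models. For the non-random parameters they assume identification and prove consistency (their Section 5.3). They leave open when $\eta$ is identified, and whether it inherits the slow rate of the distribution.

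As an example, take a consumer who lives for two periods, has cash on hand $x$ and faces a gross interest rate $R$. She expects an income of zero with probability $\eta$, and of one otherwise. Her consumption $y$ solves

$$y^{-\gamma}=\beta R\left[\eta A^{-\gamma}+(1-\eta)(A+1)^{-\gamma}\right],\qquad A=R(x-y). \tag{1.1}$$

Patience and risk aversion, $\theta=(\beta,\gamma)$, vary across people and are correlated with wealth. Each person is observed once. There is no closed form, and no apparent way to difference out $\theta$. Our results imply that independent continuous variation in $x$ and $R$ nevertheless delivers $\eta$ at the rate $n^{-1/2}$, for every compactly supported distribution of preferences.

The paper makes four contributions. The first three concern analytic models with bounded random coefficients and independent, smoothly distributed instruments.

First, we give a finite-dimensional condition that identifies $\eta$. It involves the levels and marginal effects of the individuals at the edge of the outcome distribution, which we call the frontier.

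Second, under this condition we construct exact moment conditions with a nonsingular Jacobian. When the error is absent or not too smooth, they yield

$$|\eta-\eta_0|\le L\,\|P_{\eta,\mu}-P_0\|\quad\text{for all }\eta\text{ and all heterogeneity distributions }\mu . \tag{1.2}$$

Here $P_0$ is the true law of the data, and the norm is one in which the empirical distribution converges at the rate $n^{-1/2}$.

Third, it follows that minimum distance over all probability distributions is root-$n$ consistent for $\eta$, without regularization. There are confidence sets with finite-sample coverage and diameter of order $n^{-1/2}$. If the density of the instruments is known, there is also an asymptotically normal estimator. For an arbitrary known error law, including the Gaussian, the rate is still faster than every power of $1/\log n$.

Fourth, we show by example that the conditions on the frontier, the support, the structural function and the error cannot simply be dropped.

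Consistency in semiparametric mixtures goes back to Kiefer and Wolfowitz (1956) and Heckman and Singer (1984); see Fox, Kim and Yang (2016) for structural models. The root-$n$ results that we know are of two kinds. Some use special structure, such as linearity in the random coefficients (Chamberlain, 1992) or a sufficient statistic for them (van der Vaart, 1996). Others assume that suitable moment functions or representers exist (Chen and Pouzo, 2009; Bonhomme, 2012). That assumption has content, because information can vanish in identified mixtures (Hahn, 1994; Escanciano, 2022). Bonhomme's functional differencing is the closest antecedent. We prove from primitive conditions that informative moment functions exist, once they are required to work only for individuals who stay near or below the frontier.

Identification from the edge of a support usually brings slow rates (Chamberlain, 1986; Khan and Tamer, 2010). Here it does not, since the moment conditions hold exactly on a layer of fixed thickness.

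Our construction also draws on two other literatures. When the model's restriction is linear in the marginal effects, our series has a single term, which is the average derivative argument of Powell, Stock and Stoker (1989); see also Hoderlein and Mammen (2007). The convergence proof is the Cauchy–Kovalevskaya iteration of Ovsyannikov (1965), in the geometry of Holmgren's theorem. Such iterations are used in integral geometry by Bukhgeim (1999). Uniqueness theorems for analytic Radon transforms are due to Boman and Quinto (1987) and, in general form, to Mazzucchelli, Salo and Tzou (2023). Their Bolker condition corresponds to our notion of a regular point. Those theorems are qualitative and do not give (1.2).

## 2 A Roadmap

Consider the model

$$Y=\theta_1+\theta_2Z_1+\theta_2^{\eta}Z_2,\qquad Z\perp\theta . \tag{2.1}$$

Each individual has a response function $z\mapsto y(z)$, whose gradient $b$ satisfies $b_2-b_1^\eta=0$. A cross section does not reveal individual gradients. It reveals population means of integrals $\int g(y(z),z)\,dz$. We therefore seek a $g$ that turns this integral into a weighted integral of $b_2-b_1^\eta$.

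Integration by parts removes slopes. For a function $u$ of one variable and a weight $\rho$ with antiderivative $\rho_1$,

$$\int\rho(u)\,(u')^{j+1}dz=-j\int\rho_1(u)\,(u')^{j-1}u''\,dz ,$$

provided the boundary terms vanish. If level and slope determine an individual's type, then $u''$ is a known function of $(z,u,u')$, and the step can be repeated. A restriction that is not polynomial needs infinitely many steps.

After $j$ steps, an analytic function has been differentiated $j$ times, at a cost of order $C^jj!$. The weight has been integrated $j$ times. If $\rho$ vanishes below $-\delta$ and $u\le0$, this gains a factor $\delta^j/j!$, so the series converges for small $\delta$. We arrange $u\le 0$ by measuring the outcome from a surface that touches its support from above.

A rival distribution of heterogeneity could place individuals above the frontier, where the moment condition fails. Here we use the constraint, emphasized by HNS, that the solution is a probability distribution. Such individuals cannot be cancelled by negative mass, so their share is bounded by the distance between the rival and true laws of the data.

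Section 3 sets out the model. Section 4 treats identification, and Section 5 treats estimation and its limits. All proofs are in Appendix A.

## 3 The general structural model

We observe $(C,Z,W)$, where

$$C=Y+\varepsilon,\qquad Y=\varphi(W,Z,\eta,\theta). \tag{3.1}$$

The parameter $\eta$ lies in a compact set $\mathcal E\subset\mathbb R^p$. The *type* $(W,\theta)$ lies in a compact set $\mathcal S=\mathcal W\times\Theta\subset\mathbb R^k\times\mathbb R^d$. Its law $\mu$ is any element of the set $\mathcal P$ of probability measures on $\mathcal S$. The instruments $Z$ take values in a bounded open set $\mathcal Z\subset\mathbb R^l$. We write $P_{\eta,\mu}$ for the law of $(C,Z,W)$, $(\eta_0,\mu_0)$ for the true values, and $P_0=P_{\eta_0,\mu_0}$.

**Assumption 1.** *The function $\varphi$ is known and real analytic on a neighborhood of $\mathcal W\times\overline{\mathcal Z}\times\mathcal E\times\Theta$.*

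**Assumption 2.** *$Z$, $(W,\theta)$ and $\varepsilon$ are mutually independent. The law of $\varepsilon$ is known. $Z$ has a density $f_Z$, possibly unknown, that is positive and $C^\infty$ on $\mathcal Z$.*

**Assumption 3.** *For some $\omega<1$ and $c_1,c_2>0$, the characteristic function of $\varepsilon$ satisfies $|\phi_\varepsilon(t)|\ge c_1\exp(-c_2|t|^\omega)$ for all $t$.*

The function $\varphi$ may be defined implicitly, as in (1.1). The endogenous variable $W$ may be discrete or continuous, and may depend on $\theta$ in any way. Assumption 3 covers $\varepsilon=0$ as well as exponential, Laplace and gamma errors. Unlike HNS, we take the error with known distribution to be additive. A bounded nonseparable disturbance can be made a component of $\theta$, and its distribution is then unrestricted.

Collect the level and the marginal effects in

$$J(w,z,\eta,\theta)=(\varphi,\nabla_z\varphi)\in\mathbb R^{l+1}.$$

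Let $z_*\in\mathcal Z$ and $(w_*,\theta_*)\in\operatorname{supp}\mu_0$. We call $(w_*,z_*,\theta_*)$ a *frontier point* if some polynomial $\psi_0$ satisfies

$$\varphi(w,z,\eta_0,\theta)\le\psi_0(z,w)\quad\text{for all }z\in\overline{\mathcal Z},\ (w,\theta)\in\operatorname{supp}\mu_0, \tag{3.2}$$

with equality at that point. There, $J=(\psi_0,\nabla_z\psi_0)$.

Frontier points always exist. Take any $z^\circ\in\mathcal Z$ and $w^\circ\in\operatorname{supp}W$, and maximize

$$\varphi(w,z,\eta_0,\theta)-t\left(|z-z^\circ|^2+|w-w^\circ|^2\right) \tag{3.3}$$

over the set in (3.2). For large $t$ the maximizers are frontier points, and their $(z,w)$ coordinates tend to $(z^\circ,w^\circ)$.

A frontier point is *regular* if $\partial_\theta J$ has rank $d$ there and no other $\theta\in\Theta$ gives the same value of $J(w_*,z_*,\eta_0,\cdot)$. At such a point, let $N$ be the matrix of residuals from projecting the columns of $\partial_\eta J$ on the columns of $\partial_\theta J$.

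**Assumption 4.** *(i) There are finitely many regular frontier points whose matrices $N_i$ make $\sum_iN_i'N_i$ nonsingular.*

*(ii) For each $\eta\in\mathcal E\setminus\{\eta_0\}$, some frontier point has $J(w_*,z_*,\eta_0,\theta_*)\notin J(w_*,z_*,\eta,\Theta)$.*

In words, a change in $\eta$ cannot be offset by a change of type all along the frontier. Part (i) requires $l\ge d$. It puts no bound on $p$, because several points may be combined. Part (ii) is used only to exclude observationally equivalent values of $\eta$.

## 4 Identification of the non-random parameters

Fix $s>1$. A smooth function is *Gevrey of order $s$* if, locally, $|\partial^\alpha g|\le M^{|\alpha|+1}(\alpha!)^s$ for some $M$. This class contains bump functions and is closed under products and composition with analytic maps. Its compactly supported members have Fourier transforms of order $\exp(-c|t|^{1/s})$ (Rodino, 1993, Chapter 1).

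A *test function* is a function $g(y,z,w)$ in this class with compact support in $\mathbb R\times\mathcal Z\times\mathbb R^k$. Define

$$T_\eta^*g(w,\theta)=\int_{\mathcal Z}g\big(\varphi(w,z,\eta,\theta),z,w\big)\,dz .$$

**Theorem 1** (Exact moment conditions). *Let Assumptions 1, 2 and 4(i) hold, and let $s>1$. There exist an open ball $O$ around $\eta_0$, $\mathbb R^p$-valued test functions $g_\eta$ for $\eta\in O$, and a test function $\kappa\ge0$, such that:*

*(i) $|T_\eta^*g_\eta|\le T_\eta^*\kappa$ on $\mathcal S$, for every $\eta\in O$;*

*(ii) the support of $\kappa$ is disjoint from the true support of $(Y,Z,W)$;*

*(iii) the map $\eta\mapsto\int T_{\eta_0}^*g_\eta\,d\mu_0$ vanishes at $\eta_0$, and its Jacobian there is the identity.*

*The $g_\eta$ have a common compact support and satisfy uniform Gevrey bounds jointly in $(y,z,w,\eta)$.*

Thus $g_\eta$ differences out every type whose response function avoids the support of $\kappa$. At $\eta_0$, this includes every type in the population.

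Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^{1+l+k}$ with kernel $K(v,v')=e^{-|v-v'|}$. It is the Sobolev space of order $(l+k+2)/2$. We use the distance

$$\|P-P'\|=\sup_{\|h\|_{\mathcal H}\le1}\left|\int h\,d(P-P')\right| .$$

It is at most twice the Hellinger distance $\{\int(\sqrt{dP}-\sqrt{dP'})^2\}^{1/2}$.

**Theorem 2** (Lipschitz identification). *Under Assumptions 1–4, there is $L<\infty$ such that (1.2) holds for all $(\eta,\mu)\in\mathcal E\times\mathcal P$.*

Neither $\mu_0$ nor $\mu$ needs a density, and $\mu_0$ may thin out arbitrarily fast at its edge. The constant $L$ does depend on $\mu_0$, in particular on the mass of a fixed layer below the frontier.

### 4.1 Primitive conditions

Assumption 4 can be verified for all distributions at once. For functions of $(w,z,y,b)$, where $(y,b)$ stands for a value of $J$, define the Jacobi bracket

$$[H_1,H_2]=\sum_{j=1}^l\Big\{\partial_{b_j}H_1\,(\partial_{z_j}+b_j\partial_y)H_2-\partial_{b_j}H_2\,(\partial_{z_j}+b_j\partial_y)H_1\Big\}.$$

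Call a family of such functions *incompatible* if its members and their iterated brackets have no common zero of the form $(w,z,J(w,z,\eta_0,\theta))$.

**Proposition 1.** *Under Assumption 1, each of the following conditions implies Assumption 4 for every $\mu_0\in\mathcal P$.*

*(a) For some $z^\circ\in\mathcal Z$ and all $w\in\mathcal W$, the map $(\eta,\theta)\mapsto J(w,z^\circ,\eta,\theta)$ is one-to-one with rank $p+d$ on $\mathcal E\times\Theta$.*

*(b) For all $(w,z)$, the map $\theta\mapsto J(w,z,\eta_0,\theta)$ is one-to-one with rank $d$. A smooth vector function $H$ satisfies $H(w,z,J(w,z,\eta,\theta);\eta)=0$ on a neighborhood of $\mathcal W\times\overline{\mathcal Z}\times\mathcal E\times\Theta$. The components of $H(\cdot;\eta_0)$ and $H(\cdot;\eta)$ form an incompatible family for each $\eta\ne\eta_0$. So do those of $H(\cdot;\eta_0)$ and $\partial_\eta H(\cdot;\eta_0)v$ for each $v\ne0$.*

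**Example 1** (Precautionary saving). In (1.1), let $x=W+Z_1$ and $R=Z_2$. Let $x,R,\beta,\gamma$ range over compact subsets of $(0,\infty)$, and let $\mathcal E\subset(0,1)$. The equation has a unique root in $(0,x)$, which is analytic by the implicit function theorem. Define $\pi$ and $\ell$ by

$$\frac{\pi}{1-\pi}=\frac{\eta}{1-\eta}\Big(1+\frac1A\Big)^{\gamma},\qquad \ell=\frac{\pi}{A}+\frac{1-\pi}{A+1}.$$

Logarithmic differentiation of (1.1) gives

$$\frac{y_x}{y}=\ell R(1-y_x),\qquad \frac{y_R}{y}=-\frac1{\gamma R}+\ell\,(x-y-Ry_R).$$

Given $(x,R,y,y_x,y_R)$, the first equation yields $\ell$ and hence $\pi$. The second yields $\gamma$. Then $\eta$ follows from $\pi$, and $\beta$ from (1.1). Hence $J$ has a smooth left inverse, and (a) holds.

**Example 2** (Many non-random parameters). Let $\varphi=\theta_1+\theta_2z_1+m(\theta_2,z_2,\eta)$ on a rectangle $\mathcal Z$, with $m$ analytic. Take $H=b_2-\partial_{z_2}m(b_1,z_2,\eta)$. On functions of $(b_1,z_2)$, the bracket with $H$ acts as $\partial_{z_2}$. So (b) holds, for any $p$, if for each $\theta_2$ none of the functions $m(\theta_2,\cdot,\eta)-m(\theta_2,\cdot,\eta_0)$, $\eta\neq\eta_0$, and $\partial_\eta m(\theta_2,\cdot,\eta_0)v$, $v\ne0$, is constant.

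**Example 3** (The frontier matters). Let $\varphi=\theta_1\cos\alpha+\theta_2\sin\alpha$ with $\alpha=z_1+\eta z_2$, and let $\theta$ be uniform on an annulus centered at zero. Every individual's response function reveals $\eta$. The matrix $\partial_{(\eta,\theta)}J$ has full rank except where $\partial_\alpha\varphi=0$, which is a null set. But this set contains the frontier, and by rotation invariance the law of the data does not depend on $\eta$.

## 5 Estimation

Let $P_n$ be the empirical law of an i.i.d. sample of $(C,Z,W)$. Let $\hat P_{\eta,\mu}$ be the law generated by (3.1) when $Z$ is drawn from its empirical distribution. The estimator $(\hat\eta,\hat\mu)$ is a measurable minimizer of

$$\hat Q_n(\eta,\mu)=\|\hat P_{\eta,\mu}-P_n\|\quad\text{over }\mathcal E\times\mathcal P. \tag{5.1}$$

This is minimum distance in the manner of Beran and Millar (1994). It keeps the constraint of HNS's estimator, but needs neither a preliminary density estimate nor a penalty. For fixed $\eta$, minimizing $\hat Q_n^2$ is a convex quadratic program. The researcher need not locate the frontier or compute $g_\eta$.

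### 5.1 Rates of convergence

Let $\mathcal U_n$ be the set of $(\eta,\mu)$ for which $P_{\eta,\mu}$ is within Hellinger distance $n^{-1/2}$ of $P_0$. The local risk of an estimator $\tilde\eta$ is

$$\mathcal R_n(\tilde\eta)=\sup_{(\eta,\mu)\in\mathcal U_n}\mathbb E_{\eta,\mu}|\tilde\eta-\eta| .$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) Under Assumptions 3 and 4, $\mathcal R_n(\hat\eta)=O(n^{-1/2})$.*

*(ii) Under Assumption 4 and for any known error law, $\mathcal R_n(\hat\eta)=O(\exp\{-(\log n)^\lambda\})$ for every $\lambda<1$.*

*(iii) For $0<\alpha<1$ and every $n$, the set $\{\eta:\min_\mu\hat Q_n(\eta,\mu)\le(\alpha n)^{-1/2}\}$ contains $\eta_0$ with probability at least $1-\alpha$. Under Assumptions 3 and 4, its diameter is $O_P(n^{-1/2})$.*

The dimensions of $\theta$ and $W$ do not affect these rates. We do not claim that the constants are uniform over all $\mu_0$.

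### 5.2 Asymptotic normality

The constraint in (5.1) can bind in the limit, so we do not claim that $\hat\eta$ is asymptotically normal. One Newton step on the moment conditions gives an estimator that is.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $f_Z$ be known. There is an estimator $\check\eta$ such that, at every $(\eta_0,\mu_0)$ satisfying Assumption 4,*

$$\sqrt n(\check\eta-\eta_0)\Rightarrow\mathcal N(0,\Sigma),$$

*where $\Sigma$ can be estimated consistently.*

This result is pointwise, and we make no claim of efficiency.

### 5.3 Cases without the parametric rate

Consider

$$C=\theta_1+\theta_2Z_1+m(\theta_2,\eta)Z_2+\varepsilon . \tag{5.2}$$

Let $Z$ be uniform on $(0,1)^2$, let $\mu_0$ be uniform on $\Theta=[0,1]\times[\frac18,\frac14]$, and let $\eta_0=\sqrt2\in\mathcal E=[1,2]$.

**Theorem 5.** *In each of the following cases, condition (a) of Proposition 1 holds, and yet $\sqrt n\,\inf_{\tilde\eta}\mathcal R_n(\tilde\eta)\to\infty$.*

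*(a) $m=\theta_2^\eta$, and $\varepsilon$ is standard Cauchy, logistic or normal.*

*(b) $m=\eta+q(\theta_2)$ with $q(b)=\sum_{j\ge1}2^{-j^2}\cos(2^jb)$, and $\varepsilon$ is standard Laplace.*

The Cauchy error has $\omega=1$, so the exponent in Assumption 3 is sharp. Absorbing the normal error into $\theta_1$ shows that the bound on the coefficients cannot be dropped, even when $\varepsilon=0$. In case (b) the structural function is $C^\infty$, and only analyticity fails.

## A Proofs

In inequalities, $C$ and $c$ denote positive constants that may change from line to line.

### A.1 A lemma that removes slopes

The variables are $z,b\in\mathbb C^l$, $a\in\mathbb C$ and a parameter $\xi$. Let $H$ and $F_{ji}$ be holomorphic near $(z,a,b,\xi)=(z_*,0,0,\xi_*)$, and real at real points. Put

$$X_j=\partial_{z_j}+\sum_iF_{ji}\,\partial_{b_i},\qquad D_j=b_j\partial_a+X_j .$$

**Lemma 1.** *There are functions $A_0(z,a,\sigma,\xi)$ and $A_j(z,a,\sigma,b,\xi)$, $1\le j\le l$, real analytic near the base point with $\sigma=0$, that have the following property. For every small $\delta>0$ and every smooth $\rho$ vanishing on $(-\infty,-\delta]$, the functions*

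$$G=\rho(a)\,H|_{b=0}+\int_{-\delta}^a\rho(\sigma)A_0\,d\sigma,\qquad B_j=\int_{-\delta}^a\rho(\sigma)A_j\,d\sigma \tag{A.1}$$

*satisfy*

$$G+\sum_{j=1}^lD_jB_j=\rho(a)H . \tag{A.2}$$

*The functions $A_j$ and their domain do not depend on $\delta$ or $\rho$, and $G$ does not depend on $b$.*

*Proof.* Define

$$\Delta_jf=\frac{f(b_1,\dots,b_j,0,\dots,0)-f(b_1,\dots,b_{j-1},0,\dots,0)}{b_j},$$

so that $\sum_jb_j\Delta_jf=f-f|_{b=0}$. We solve the system

$$A_j=(\Delta_jH)|_{a=\sigma}-\int_\sigma^a\Delta_j\sum_{i=1}^lX_iA_i\,da' \tag{A.3}$$

by the series $A_j=\sum_{\nu\ge0}A_j^{(\nu)}$, where

$$A_j^{(0)}=(\Delta_jH)|_{a=\sigma},\qquad A_j^{(\nu+1)}=-\int_\sigma^a\Delta_j\sum_iX_iA_i^{(\nu)}\,da' .$$

Choose $r$ such that $H$ and $F$ are bounded and holomorphic on the polydisc of radius $2r$. By the Schwarz lemma, $\Delta_j$ has norm at most $2/r$ on bounded holomorphic functions on any $(z,b)$-polydisc with radius in $[r,2r]$. By Cauchy's inequality, the operator $(A_i)\mapsto(\Delta_j\sum_iX_iA_i)$ therefore has norm at most $L_0\nu$ when that radius is reduced by $r/\nu$. Here $L_0$ depends only on $r$, $l$ and $\sup|F|$.

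Apply this bound $\nu$ times, integrating each time along the segment from $\sigma$ to $a$. On the polydisc of radius $r$ we obtain

$$|A_j^{(\nu)}|\le C\,(L_0\nu)^\nu\frac{|a-\sigma|^\nu}{\nu!}\le C\,(3L_0|a-\sigma|)^\nu .$$

The series converges uniformly for $|a|,|\sigma|<r_0:=\min\{r,1/(12L_0)\}$, and its sum solves (A.3).

Put $A_0=-(\sum_iX_iA_i)|_{b=0}$. Multiply (A.3) by $b_j$ and sum over $j$. Evaluating at $\sigma=a$, and differentiating in $a$, give respectively

$$\sum_jb_jA_j\big|_{\sigma=a}=H-H|_{b=0},\qquad \sum_jD_jA_j=-A_0 .$$

Finally,

$$\sum_jD_jB_j=\rho(a)\sum_jb_jA_j\big|_{\sigma=a}+\int_{-\delta}^a\rho(\sigma)\sum_jD_jA_j\,d\sigma ,$$

which is (A.2). ∎

### A.2 Proof of Theorem 1

Steps 1–5 treat one regular frontier point $(w_*,z_*,\theta_*)$, with $\psi_0$ as in (3.2). Put

$$\psi=\psi_0+|z-z_*|^2+|w-w_*|^2,\qquad \xi=(w,\eta),\qquad u(z)=\varphi(w,z,\eta,\theta)-\psi(z,w).$$

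At the base point $(w_*,z_*,\eta_0,\theta_*)$, we have $u=0$ and $\nabla u=0$.

*Step 1: equations for the response functions.* Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the range of $\partial_\theta J$ at the base point. With $(z,\xi)$ as parameters, the map

$$(\theta,h)\mapsto(a,b)=(u,\nabla u)+Vh$$

is an analytic diffeomorphism near $(\theta_*,0)$. Write its inverse as $\theta=\vartheta(z,a,b,\xi)$ and $h=H(z,a,b,\xi)$. Let $F$ be $\nabla_z^2u$ evaluated at $\theta=\vartheta$. Near the base point,

$$H(z,u,\nabla u,\xi)=0,\qquad \nabla^2u=F(z,u,\nabla u,\xi). \tag{A.4}$$

At the base point $\partial_{(a,b)}H=V'$. Differentiating (A.4) in $\eta$ gives $\partial_\eta H=-V'\partial_\eta J$ there. This matrix has the same kernel as $N=VV'\partial_\eta J$.

*Step 2: the moment function.* Apply Lemma 1 to each component of $H$. Fix a Gevrey cutoff $\chi(a,z,w)$ that equals one near $(0,z_*,w_*)$. Choose its support compact within the domain of the lemma and within $\{|a|<r_0/4,\ z\in\mathcal Z\}$.

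For $\delta<r_0/4$, to be chosen below, let $\rho(a)=\exp\{-(a+\delta)^{-1/(s-1)}\}$ for $a>-\delta$, and $\rho(a)=0$ otherwise. This function is nondecreasing and Gevrey of order $s$. Define

$$g_\eta(y,z,w)=\chi(a,z,w)\,G(z,a,\xi),\qquad a=y-\psi(z,w).$$

On the support of $\chi$, the integral in $G$ equals $\int_0^{r_0/2}\rho(a-t)A_0(z,a,a-t,\xi)\,dt$. Hence $g_\eta$ has the stated regularity. It vanishes where $a\le-\delta$.

*Step 3: types below the frontier.* Let $\mathcal S_0$ be the compact set of types in $\mathcal S$ for which $\varphi(w,z,\eta_0,\theta)\le\psi_0(z,w)$ on $\overline{\mathcal Z}$. It contains $\operatorname{supp}\mu_0$.

At $\eta_0$ we have $u\le0$ on $\mathcal S_0\times\overline{\mathcal Z}$. Equality forces $(z,w)=(z_*,w_*)$ and $J=(\psi_0,\nabla_z\psi_0)$. By regularity, it then forces $\theta=\theta_*$.

Take an open neighborhood $\mathcal V$ of $(w_*,\theta_*)$, an open ball $\mathcal B$ around $z_*$, and an open ball $O$ around $\eta_0$. Choose them so small that (A.2) and (A.4) apply on their closures, with $\chi=1$. By compactness, for all small $\delta$ we have $u<-2\delta$ at $\eta_0$ on $(\mathcal S_0\times\overline{\mathcal Z})\setminus(\mathcal V\times\mathcal B)$. Fix such a $\delta$. After shrinking $O$, there is a relatively open set $\mathcal S_1\supset\mathcal S_0$ with

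$$u<-\delta\quad\text{on }(\mathcal S_1\times\overline{\mathcal Z})\setminus(\mathcal V\times\mathcal B),\ \text{ for all }\eta\in O. \tag{A.5}$$

For a type in $\mathcal S_1\setminus\mathcal V$, the integrand of $T_\eta^*g_\eta$ vanishes. For a type in $\mathcal S_1\cap\mathcal V$, it vanishes outside $\mathcal B$. On $\mathcal B$, the second equation in (A.4) shows that $D_jB_j$ is the total derivative of $B_j(z,u(z),\nabla u(z),\xi)$ with respect to $z_j$. By (A.5), $B_j$ vanishes near $\partial\mathcal B$. Integrating (A.2) and using $H=0$, we conclude that

$$T_\eta^*g_\eta=0\quad\text{on }\mathcal S_1,\ \text{ for all }\eta\in O. \tag{A.6}$$

*Step 4: the other types.* Every type in the compact set $\mathcal S\setminus\mathcal S_1$ has $\varphi(w,z,\eta_0,\theta)>\psi_0(z,w)$ for some $z\in\mathcal Z$. Hence there is a finite sum $\kappa$ of nonnegative test functions, supported in $\{y>\psi_0(z,w)\}$, such that $T_{\eta_0}^*\kappa$ is bounded away from zero on that set. After shrinking $O$, the same holds for $T^*_\eta\kappa$, uniformly in $\eta\in O$.

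Since $T_\eta^*g_\eta$ is bounded, multiplying $\kappa$ by a constant and using (A.6) gives (i). Property (ii) follows from (3.2).

*Step 5: the Jacobian.* Now let $u$ be generated by $\eta_0$ and a type in $\operatorname{supp}\mu_0\cap\mathcal V$, while $H$, $F$ and $B_j$ are evaluated at $\xi=(w,\eta)$. The total derivative of $B_j$ is then $D_jB_j+\sum_i(u_{ji}-F_{ji})\partial_{b_i}B_j$. Integrating (A.2) gives

$$T_{\eta_0}^*g_\eta=\int_{\mathcal B}\Big\{\rho(u)H+\sum_{i,j}(u_{ji}-F_{ji})\,\partial_{b_i}B_j\Big\}dz .$$

Both $H$ and $u_{ji}-F_{ji}$ vanish at $\eta=\eta_0$. The derivative in $\eta$ at $\eta_0$ is therefore

$$\int_{\mathcal B}\Big\{\rho(u)\,\partial_\eta H-\sum_{i,j}\partial_{b_i}B_j\,\partial_\eta F_{ji}\Big\}dz .$$

Since $u\le0$ and $\rho$ is nondecreasing, (A.1) gives $|\partial_{b_i}B_j|\le C\delta\rho(u)$, with $C$ independent of $\delta$. The other types in $\operatorname{supp}\mu_0$ contribute nothing. Consequently

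$$\partial_\eta\int T_{\eta_0}^*g_\eta\,d\mu_0\Big|_{\eta=\eta_0}=\bar\rho\,\{-V'\partial_\eta J+o(1)\},\qquad \bar\rho=\iint\rho(u)\,dz\,d\mu_0 .$$

The remainder tends to zero as $\mathcal V$, $\mathcal B$ and $\delta$ shrink. Moreover $\bar\rho>0$, because $\rho(0)>0$ and $(w_*,\theta_*)\in\operatorname{supp}\mu_0$.

*Step 6: combining points.* Carry out Steps 1–5 at each point of Assumption 4(i). Divide each moment function by its $\bar\rho$, and stack them. When the remainders are small enough, the stacked Jacobian has rank $p$. Premultiply by a left inverse of this Jacobian, intersect the balls $O$, and take a large multiple of the sum of the functions $\kappa$. This preserves (i) and (ii), and together with (A.6) it gives (iii). ∎

### A.3 Proof of Theorem 2

*Removing the error.* Choose $s>1$ with $1/s>\omega$. For a test function $g$, let $\hat g(t,z,w)$ be the Fourier transform of $g/f_Z$ in $y$. Each derivative of $\hat g$ in $(z,w)$ is $O(\exp\{-c|t|^{1/s}\})$. By Assumption 3,

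$$\tilde g(y,z,w)=\frac1{2\pi}\int e^{ity}\,\frac{\hat g(t,z,w)}{\phi_\varepsilon(t)}\,dt$$

belongs to every Sobolev space. Since $\mathbb E\tilde g(y+\varepsilon,z,w)=g(y,z,w)/f_Z(z)$,

$$\int\tilde g\,dP_{\eta,\mu}=\int T_\eta^*g\,d\mu . \tag{A.7}$$

The norms $\|\tilde g_\eta\|_{\mathcal H}$ are bounded on $O$.

*Values near $\eta_0$.* By Theorem 1(iii), we may shrink $O$ so that $|\int\tilde g_\eta\,dP_0|\ge|\eta-\eta_0|/2$ on $O$. Because $\mu\ge0$, parts (i) and (ii) give

$$\Big|\int\tilde g_\eta\,dP_{\eta,\mu}\Big|\le\int\tilde\kappa\,dP_{\eta,\mu}=\int\tilde\kappa\,d(P_{\eta,\mu}-P_0).$$

Therefore

$$\tfrac12|\eta-\eta_0|\le\Big|\int\tilde g_\eta\,d(P_{\eta,\mu}-P_0)\Big|+\int\tilde\kappa\,d(P_{\eta,\mu}-P_0)\le C\|P_{\eta,\mu}-P_0\|. \tag{A.8}$$

*Other values.* Suppose that $P_{\eta,\mu}=P_0$. Under both models $(Y,Z,W)$ is bounded, so its characteristic function is entire. Since $\phi_\varepsilon\ne0$ near zero, the two laws of $(Y,Z,W)$ coincide, and so do their supports.

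Thus, at each frontier point, some type $(w_*,\theta)\in\operatorname{supp}\mu$ has a response under $\eta$ that stays below $\psi_0$ and touches it at $z_*$. Its value of $J$ is $(\psi_0,\nabla_z\psi_0)$. Assumption 4(ii) now gives $\eta=\eta_0$.

The function $\|P_{\eta,\mu}-P_0\|$ is continuous on $(\mathcal E\setminus O)\times\mathcal P$, which is compact for the weak topology. It is therefore bounded away from zero there. Since $\mathcal E$ is bounded, (1.2) follows. This last part did not use Assumption 3. ∎

### A.4 Proof of Proposition 1

(a) A map that is one-to-one and immersive on a compact set keeps both properties under small $C^1$ perturbations. The condition therefore holds for all $z$ near $z^\circ$. By (3.3), there is a frontier point with such a $z_*$. It is regular and satisfies both parts of Assumption 4.

(b) Every frontier point is regular. If Assumption 4(i) fails, then some $v\ne0$ has $Nv=0$ at every frontier point. At each of them $\partial_\eta J\,v=\partial_\theta J\,v'$ for some $v'$. Differentiating the identity for $H$ in the direction $(v,-v')$ gives $\partial_\eta H\,v=0$ there. If Assumption 4(ii) fails for $\eta$, then $H(\cdot;\eta)=0$ at every frontier point. In either case, one of the families in (b) vanishes on the whole frontier.

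Fix $w\in\operatorname{supp}W$ and put

$$\bar y(z)=\max\{\varphi(w,z,\eta_0,\theta):(w,\theta)\in\operatorname{supp}\mu_0\}.$$

Where $\bar y$ is differentiable, every maximizer has $J=(\bar y,\nabla\bar y)$. Letting $t\to\infty$ in (3.3) shows that some maximizer is a limit of frontier points. So the family vanishes at $(w,z,\bar y,\nabla\bar y)$ for almost every $z$.

The function $\bar y$ is locally semiconvex. By Alexandrov's theorem, $\nabla\bar y$ is almost everywhere differentiable along its domain, with a symmetric derivative $(\bar y_{ji})$. If a smooth function $H_1$ vanishes almost everywhere on this graph, then almost everywhere on it

$$(\partial_{z_j}+b_j\partial_y)H_1=-\sum_i\bar y_{ji}\,\partial_{b_i}H_1 .$$

By symmetry, the bracket of two such functions also vanishes almost everywhere on the graph. There are countably many iterated brackets, so they have a common zero. This contradicts incompatibility. ∎

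### A.5 Proof of Theorem 3

Let the data come from $(\eta_1,\mu_1)$, and write $V_i=(C_i,Z_i,W_i)$. As an element of $\mathcal H$, $\hat P_{\eta_1,\mu_1}-P_n$ is the average of the i.i.d. centered terms $\mathbb E[K(\cdot,V_i)\mid Z_i]-K(\cdot,V_i)$. Hence

$$\mathbb E\,\hat Q_n(\eta_1,\mu_1)^2\le1/n .$$

Markov's inequality gives the coverage in (iii).

Next, put $\tau=(\eta,w,\theta)$ and

$$\Psi(z,\tau)=\mathbb E\,K\big(\cdot,(\varphi(w,z,\eta,\theta)+\varepsilon,z,w)\big),\qquad \mathbb G_n(\tau)=n^{-1/2}\sum_i\{\Psi(Z_i,\tau)-\mathbb E\Psi(Z,\tau)\}.$$

Extend $\varphi$ as a Lipschitz function, so that $\tau$ may range over a cube. We have $\|K(\cdot,v)-K(\cdot,v')\|_{\mathcal H}^2\le2|v-v'|$. The Marcinkiewicz–Zygmund inequality in Hilbert space then gives, for every integer $j\ge1$,

$$\mathbb E\|\mathbb G_n(\tau)-\mathbb G_n(\tau')\|_{\mathcal H}^{2j}\le C_j|\tau-\tau'|^j .$$

With $j>p+k+d$, Kolmogorov's criterion yields $\mathbb E\sup_\tau\|\mathbb G_n(\tau)\|_{\mathcal H}\le C$.

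Now $\hat P_{\eta,\mu}-P_{\eta,\mu}=n^{-1/2}\int\mathbb G_n\,d\mu$. So $R_n=\sup_{\eta,\mu}\|\hat P_{\eta,\mu}-P_{\eta,\mu}\|$ has mean $O(n^{-1/2})$. For every $(\eta,\mu)$,

$$\|P_{\eta,\mu}-P_{\eta_1,\mu_1}\|\le\hat Q_n(\eta,\mu)+\hat Q_n(\eta_1,\mu_1)+2R_n . \tag{A.9}$$

Uniformly over $(\eta_1,\mu_1)\in\mathcal U_n$, both $\mathbb E\|P_{\hat\eta,\hat\mu}-P_0\|$ and $\|P_{\eta_1,\mu_1}-P_0\|$ are therefore $O(n^{-1/2})$. Applying Theorem 2 to each proves (i). Theorem 2 and (A.9) also bound the diameter in (iii).

For (ii), we replace exact deconvolution by an approximation. Fix $s>1$, and let $g$ be $\kappa$ or a component of $g_\eta$. Let $M$ bound $|\varphi|$, and also $|y|$ on the support of $g$. Choose $t_0$ with $|\phi_\varepsilon|\ge1/2$ on $[-2t_0,2t_0]$. Choose a real function $\zeta$, positive on $[-M,M]$, whose Fourier transform is smooth and supported in $[-t_0,t_0]$.

For a large integer $\nu$, set $h=t_0/\nu$ and $v=\sin(hy)/h$. On $|y|\le M$, write $g/(f_Z\zeta)$ as a function of $(v,z,w)$, extended by zero. It has Gevrey bounds in $v$ that are uniform in $\nu$. In its Fourier integral with respect to $v$, discard the range $|t|>\nu/(2eM)$, and replace $e^{itv}$ by its Taylor polynomial of degree $\nu-1$. On $|v|\le M$ the Taylor remainder is at most $2^{-\nu}$. Hence, for $|y|\le M$,

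$$\Big|\frac g{f_Z}-\zeta(y)\sum_{j<\nu}c_j(z,w)\Big(\frac{\sin hy}{h}\Big)^j\Big|\le C\exp(-c\nu^{1/s}).$$

The $c_j$ have a fixed compact support, and their derivatives of any fixed order are $O(C^\nu)$.

The approximant has $y$-frequencies in $[-2t_0,2t_0]$. Dividing its Fourier transform by $\phi_\varepsilon$ gives an element of $\mathcal H$ with norm at most $(C\nu)^\nu$. This element satisfies (A.7) up to the displayed error. The proof of Theorem 2 now gives, for all $(\eta,\mu)$,

$$|\eta-\eta_0|\le(C\nu)^\nu\|P_{\eta,\mu}-P_0\|+C\exp(-c\nu^{1/s}).$$

Take $\nu=\lfloor\log n/(4\log\log n)\rfloor$, choose $s$ with $1/s>\lambda$, and use (A.9). ∎

### A.6 Proof of Theorem 4

Call $(O,g,\kappa)$ a *design* if it has the regularity in Theorem 1 and satisfies part (i) of that theorem. Say that it *fits* $(\eta,\mu)$ if

$$\eta\in O,\qquad \int\tilde\kappa\,dP_{\eta,\mu}=0,\qquad \Gamma=\int\partial_\eta\tilde g_\eta\,dP_{\eta,\mu}\ \text{ is nonsingular}.$$

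In that case $\int\tilde g_\eta\,dP_{\eta,\mu}=0$.

Metrize the pairs $(\eta,\mu)$ by adding the Euclidean distance, the Prokhorov distance, and the Hausdorff distance between supports. The design that Theorem 1 supplies for a pair also fits all nearby pairs, by parts (ii) and (iii). This metric space is separable. So there is a countable list of designs, depending only on the model, such that every pair satisfying Assumption 4 is fitted by one of them.

Select the first design in the list for which

$$\operatorname{dist}(\hat\eta,O^c)>n^{-1/4},\qquad \int\tilde\kappa\,dP_n<n^{-1/4},\qquad |\det\hat\Gamma|>n^{-1/4},$$

where $\hat\Gamma=\int\partial_\eta\tilde g_{\hat\eta}\,dP_n$. Put

$$\check\eta=\hat\eta-\hat\Gamma^{-1}\int\tilde g_{\hat\eta}\,dP_n ,$$

and put $\check\eta=\hat\eta$ if no design passes.

For each design, $\tilde\kappa$, $\tilde g_\eta$ and the first two $\eta$-derivatives of $\tilde g_\eta$ are bounded. Also $\int\tilde\kappa\,dP_0\ge0$, and $\hat\eta-\eta_0=O_P(n^{-1/2})$. A design therefore passes with probability tending to one if it fits the truth, and with probability tending to zero otherwise. Hence the first fitting design is selected with probability tending to one.

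For that design, a Taylor expansion gives

$$\sqrt n(\check\eta-\eta_0)=-\Gamma^{-1}n^{-1/2}\sum_i\tilde g_{\eta_0}(V_i)+o_P(1).$$

The central limit theorem applies, with $\Sigma=\Gamma^{-1}\operatorname{Var}(\tilde g_{\eta_0}(V_1))(\Gamma^{-1})'$. The sample analogue of $\Sigma$ is consistent. ∎

### A.7 Proof of Theorem 5

In both cases $J=(\varphi,\theta_2,m(\theta_2,\eta))$ and $\partial_\eta m\ne0$, so condition (a) of Proposition 1 holds.

Let $f$ be the error density, let $M$ bound $|\varphi|$, and put $\underline f(x)=\inf_{|y|\le M}f(x-y)$. The true density $p_0(x,z)$ of $(C,Z)$ is at least $\underline f(x)$. For each of the four error laws, $y\mapsto f(\cdot-y)$ is continuously differentiable into $L^2(dx/\underline f)$. In case (a) it is also holomorphic on $|\operatorname{Im}y|<1$.

Let $S\in L^2(P_0)$ be the score for $\eta$. For a bounded function $h$ with $\int h\,d\mu_0=0$, let $S_h=\mathbb E[h(\theta)\mid C,Z]$. We show that $S$ lies in the closure of the $S_h$. Let $g\in L^2(P_0)$ have mean zero and be orthogonal to every $S_h$. Define the $C^1$ function

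$$U(a,b_1,b_2)=\iint g(x,z)\,f(x-a-b_1z_1-b_2z_2)\,dx\,dz .$$

Orthogonality means that

$$U(\theta_1,\theta_2,m(\theta_2,\eta_0))=0\quad\text{on }\Theta . \tag{A.10}$$

Since $\mathbb E[gS]=\int\partial_{b_2}U\,\partial_\eta m\,d\mu_0$, it suffices to show that $\partial_{b_2}U$ vanishes on the surface in (A.10).

*Case (a).* For real $a$, $U$ is holomorphic on $|b_1|,|b_2|<1/2$. The function $t\mapsto U(\theta_1,e^t,e^{\sqrt2t})$ is holomorphic on $\operatorname{Re}t<-\log2$. By (A.10) it vanishes on a real interval, and hence everywhere. Taking $t=\log\theta_2+2\pi ij$ gives

$$U\big(\theta_1,\theta_2,\theta_2^{\sqrt2}e^{2\pi ij\sqrt2}\big)=0\quad\text{for all }j\in\mathbb Z .$$

The last arguments are dense in a circle, so $U(\theta_1,\theta_2,\cdot)\equiv0$.

*Case (b).* We first show that $q$ is not Gevrey of order 2 on any interval. For a nonzero bump $\chi\ge0$ of that order, the Fourier transform of $\chi q$ at $2^j$ equals

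$$2^{-j^2-1}\int\chi+O(\exp\{-c\,2^{j/2}\}).$$

This decays too slowly for $\chi q$ to be Gevrey of order 2.

Now let $\chi$ be such a bump supported in $(0,1)$, and put $U_\chi(b)=\int\chi(a)U(a,b)\,da$. Then

$$U_\chi(b)=\iint\chi(y-b'z)\,\mathbb E g(y+\varepsilon,z)\,dy\,dz ,$$

so $U_\chi$ is Gevrey of order 2. By (A.10), it vanishes on the curve $b_2=\eta_0+q(b_1)$. The implicit function theorem holds within each Gevrey class (Komatsu, 1979). If $\partial_{b_2}U_\chi$ were nonzero at a point of the curve, $q$ would therefore be Gevrey of order 2 on an interval. So $\partial_{b_2}U_\chi$ vanishes on the curve for every $\chi$, and $\partial_{b_2}U$ vanishes on the surface.

*The risk bound.* Given $\epsilon>0$, choose $h$ with $\|S-S_h\|_{L^2(P_0)}<\epsilon$. Let $p_t$ be the density generated by $(\eta_0+t,(1-th)\mu_0)$. For small $t>0$,

$$\|p_t/p_0-1\|_{L^2(P_0)}\le2\epsilon t .$$

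Take $t=1/(4\epsilon\sqrt n)$. The Hellinger distance from $P_0$ is then at most $1/(2\sqrt n)$. So this alternative lies in $\mathcal U_n$, and the two laws of the sample are within total variation distance $1/2$. Le Cam's two-point inequality gives $\mathcal R_n(\tilde\eta)\ge t/4$ for every estimator. Hence $\liminf\sqrt n\,\inf_{\tilde\eta}\mathcal R_n(\tilde\eta)\ge1/(16\epsilon)$, and $\epsilon$ was arbitrary. ∎
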